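\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip,geometry,algorithm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\fh}{f_{\mathrm{hard}}}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Subgame Perfection Without Future Iterates: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A first-order method is subgame perfect if, at every iteration, its guarantee is the best possible on the functions consistent with what it has observed. Grimmer, Shu, and Wang proved that their Subgame Perfect Gradient Method (SPGM) has this property for smooth convex minimization. Their lower bound simulates the remaining iterations, checks interpolation conditions on the simulated data, and applies a general zero-chain criterion. We give a short proof of the full theorem that needs none of these steps and no duality theory. We treat the hard function as the Moreau envelope of a maximum of affine functions. Its properties then follow from comparing affine pieces, and the exact rate comes from one telescoping sum. The argument includes Drori's lower bound as the case of an empty history. With one more paragraph, it also gives Hallak's lower bound for arbitrary histories and arbitrary deterministic methods.
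\end{abstract}

\section{Introduction}

This paper concerns exact guarantees for minimizing an $L$-smooth convex function $f:\R^d\to\R$ through a first-order oracle. We assume throughout that $f$ has a minimizer $x_\star$, and all norms are Euclidean. A method that starts at $x_0$ and ends at $x_N$, where $N\geq1$, is judged by the ratio
\[
\frac{f(x_N)-f(x_\star)}{L\norm{x_0-x_\star}^2/2}.
\]

In high dimension, the smallest worst-case value of this ratio is attained by the Optimized Gradient Method (OGM) \cite{DTe,KF,Drori}. Grimmer, Shu, and Wang \cite{GSW} asked for more: a method should remain optimal once the worst case is restricted to functions that agree with the oracle's answers so far. They designed SPGM and proved that it meets this standard.

Most of the work in \cite{GSW} lies in the lower bound. That proof starts from the conic dual of SPGM's subproblem and builds a hypothetical future of iterates, values, and gradients. Using three technical lemmas, it checks the interpolation inequalities in nine cases and a zero-chain condition in five more. Two theorems of Drori and Taylor \cite{DTa} then turn these checks into a hard function.

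Our main contribution is a proof in which the hypothetical iterates never appear. A hard function has to interpolate only the past. The future can be described by one affine function per remaining round, and the zero-chain property then comes down to the comparison \eqref{eq:compare} between two of these functions. We also replace conic duality by one directional derivative. The only outside results used are the textbook facts in Lemmas~\ref{lem:smooth} and~\ref{lem:moreau}.

\subsection{The minimization game and its value}

In the game of \cite{GSW}, a method and an oracle alternate for rounds $i=0,\dots,N$. The method picks $x_i\in x_0+\spann\{g_0,\dots,g_{i-1}\}$, and the oracle answers with a value $f_i$ and a gradient $g_i$. At the end, the oracle must exhibit an $L$-smooth convex $f$, together with a minimizer $x_\star$, that \emph{interpolates} its answers: $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$. The method wants the ratio above to be small. The following theorem identifies the value of every subgame that SPGM can reach. The numbers $\tau_{n,N}$ are defined in \eqref{eq:tau} and are computed from the first $n$ answers.

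\begin{theorem}[{\cite[Theorem 1]{GSW}}]\label{thm:main}
Let $0\leq n\leq N$ and let $\cH=\{(x_i,f_i,g_i)\}_{i=0}^{n-1}$ be a history generated by SPGM.
\begin{enumerate}
\item[(a)] For every $L$-smooth convex $f$ interpolating $\cH$ and every minimizer $x_\star$ of $f$, continuing SPGM gives an output with
\[
f(x_N)-f(x_\star)\leq\frac{L}{2\tau_{n,N}}\norm{x_0-x_\star}^2\leq\frac{L}{2\tau_{0,N}}\norm{x_0-x_\star}^2 .
\]
\item[(b)] If $d\geq N+1$, there is an $L$-smooth convex $f$ interpolating $\cH$, with a minimizer $x_\star$, such that
\[
f(x_N)-f(x_\star)\geq\frac{L}{2\tau_{n,N}}\norm{x_0-x_\star}^2
\]
for all $x_n,\dots,x_N$ satisfying
\begin{equation}\label{eq:span}
x_k\in x_0+\spann\{\nabla f(x_0),\dots,\nabla f(x_{k-1})\}\qquad (n\leq k\leq N).
\end{equation}
\end{enumerate}
\end{theorem}

The statement in \cite{GSW} assumes $d\geq N+2$. The threshold $N+1$ agrees with those of \cite{Drori,Hallak}.

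\subsection{Related work}

\paragraph{Optimized Gradient Methods.}
OGM was found numerically in \cite{DTe} and analyzed in \cite{KF}. Drori \cite{Drori} proved the matching lower bound, and Drori and Taylor \cite{DTa} developed a general way to obtain such bounds from the interpolation conditions of \cite{THG}. An algebraic proof of optimality among fixed-step methods appears in \cite{GJP}. Our proof of part (a) is a condensed form of the potential argument in \cite{TB,GSW}, and we claim no new idea there. We write it in terms of affine lower bounds at the minimizer, as in \cite{FN,GWdual}.

\paragraph{Subgame Perfect Methods.}
For $n\geq1$, our hard function is the one in \cite{GSW} (see Remark~\ref{rem:same}); what is new is its description and its verification. Subgame perfection has since been established for an adaptive method \cite{LG} and for subgradient and proximal oracles \cite{GWnonsmooth}. The latter paper uses max-affine hard functions and points out the link to the smooth setting through the Moreau envelope.

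The closest later work is by Hallak \cite{Hallak}, who extends the theorem to arbitrary histories and arbitrary deterministic methods. He characterizes the subproblem using the interpolation theorem and Farkas' lemma, passes to its dual under Slater's condition, and uses the dual solution to extend the hard chain of \cite{GSW}.\footnote{This description is based on Sections 1--3.1 of \cite{Hallak}, including the summary of the lower bound given there. We have not examined the details of its Sections 3.2--3.3.} Section~\ref{sec:general} recovers his lower bound without the interpolation theorem, Farkas' lemma, or a dual program. The rescaling observation that opens our proof of Lemma~\ref{lem:opt} also appears in \cite[Proposition 2.3]{Hallak}.

\paragraph{Lower Bounds by Smoothing.}
Maxima of coordinate functions and resisting oracles go back to \cite{NY}. Guzm\'an and Nemirovski \cite{GN} obtained smooth lower bounds by locally smoothing a maximum of shifted coordinates. Versions based on the Moreau envelope appear in, for example, \cite{Doikov,Wu}, and \cite{Wu} shows, as we do, that later pieces receive zero weight. We borrow this mechanism. Those works use slopes of equal length and evenly spaced shifts, and they do not aim at exact constants. Here the lengths vary, and each shift is matched to the preceding slope.

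\subsection{Outline}
Section~\ref{sec:prelim} records the two standard facts. Section~\ref{sec:upper} defines SPGM and proves Theorem~\ref{thm:main}(a), and Section~\ref{sec:lower} proves Theorem~\ref{thm:main}(b). Section~\ref{sec:general}, which is not needed for Theorem~\ref{thm:main}, removes the span condition.

\section{Preliminaries}\label{sec:prelim}

Replacing $f$ by $y\mapsto f(x_0+y)/L$, we assume from now on that $L=1$ and $x_0=0$. Remark~\ref{rem:normal} confirms that SPGM respects this change of variables.

\subsection{Smooth convex functions}
Following \cite{GSW}, write $x^+=x-\nabla f(x)$ and $f(x)^+=f(x)-\frac12\norm{\nabla f(x)}^2$. Each triple $(x_i,f_i,g_i)$ of first-order data gives $x_i^+=x_i-g_i$, $f_i^+=f_i-\frac12\norm{g_i}^2$, and the affine function
\[
\ell_i(y)=f_i^++\ip{g_i,y-x_i^+}.
\]

\begin{lemma}[{\cite[Theorem 2.1.5]{Nesterov}}]\label{lem:smooth}
If $f$ is $1$-smooth and convex and interpolates $(x_i,f_i,g_i)$, then for every $x$,
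\[
f(x^+)\leq f(x)^+\qquad\text{and}\qquad \ell_i(x^+)\leq f(x)^+ .
\]
In particular, $\ell_i(x_\star)\leq f(x_\star)$.
\end{lemma}
The first inequality is the descent lemma. The second is a rearrangement of $f(x)\geq f_i+\ip{g_i,x-x_i}+\frac12\norm{\nabla f(x)-g_i}^2$.

\subsection{Moreau envelopes}
Let $h$ be the maximum of finitely many affine functions, called \emph{pieces}. A piece is \emph{active} at $y$ if its value there is $h(y)$. The \emph{envelope} of the pieces is
\[
F(x)=\min_y\left\{h(y)+\tfrac12\norm{x-y}^2\right\}.
\]

\begin{lemma}[{\cite[Theorems 3.50, 6.39, 6.55, and 6.60]{Beck}}]\label{lem:moreau}
The envelope $F$ is convex and $1$-smooth. Moreover, $\nabla F(x)=g$ if and only if $g$ is a convex combination of the slopes of pieces active at $x-g$. In that case, $F(x)=h(x-g)+\frac12\norm{g}^2$.
\end{lemma}
The characterization of the gradient combines $\nabla F(x)=x-y$, for the minimizing $y$, with the optimality condition $x-y\in\partial h(y)$.

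\section{Dynamic Upper Bounds}\label{sec:upper}

\subsection{The method and its subproblem}
For $\tau\geq0$, let $\delta_k(\tau)$ be the positive solution $\delta$ of
\begin{equation}\label{eq:delta}
\delta^2=\begin{cases}2(\tau+\delta)&\text{if }k<N,\\ \tau+\delta&\text{if }k=N.\end{cases}
\end{equation}
The two solutions are $1+\sqrt{1+2\tau}$ and $(1+\sqrt{1+4\tau})/2$, both increasing in $\tau$.

At iteration $n\geq1$, SPGM holds the history together with numbers $\tau_{i,i}$ and vectors $z_{i+1}$ for $i<n$. Let $K_n\subseteq\R\times\R^d\times\R$ be the convex cone of all triples
\begin{equation}\label{eq:cone}
(\tau,z,c)=\sum_{i<n}\mu_i\left(\tau_{i,i},\ z_{i+1},\ \tau_{i,i}f_i^++\tfrac12\norm{z_{i+1}}^2\right)+\sum_{i<n}\lambda_i\bigl(1,\ -g_i,\ \ell_i(0)\bigr)
\end{equation}
with $\mu,\lambda\geq0$. With $v_n=\min_{i<n}f_i^+$, the subproblem is
\begin{equation}\label{eq:sub}
\sup\left\{\tau:\ (\tau,z,c)\in K_n,\quad \tau v_n+\tfrac12\norm{z}^2\leq c\right\}.
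\end{equation}

\begin{algorithm}[H]
\caption{SPGM \cite{GSW}, with $L=1$ and $x_0=0$}
Set $\tau_{0,0}=2$ and $z_1=-2g_0$. For $n=1,\dots,N$:
\begin{enumerate}
\item Choose $m\in\argmin_{i<n}f_i^+$. If \eqref{eq:sub} is unbounded, stop and output $x_m^+$.
\item Otherwise, let $\tau_{n-1/2}$ and $z_{n+1/2}$ be the first two entries of an optimal triple.
\item With $\delta=\delta_n(\tau_{n-1/2})$ and $g_n=\nabla f(x_n)$, set
\[
\tau_{n,n}=\tau_{n-1/2}+\delta,\qquad
x_n=\frac{\tau_{n-1/2}\,x_m^++\delta z_{n+1/2}}{\tau_{n,n}},\qquad
z_{n+1}=z_{n+1/2}-\delta g_n .
\]
\end{enumerate}
\end{algorithm}

We put $\tau_{-1/2}=0$ and $z_{1/2}=0$, so that the initialization is step 3 with $n=0$. The rates in Theorem~\ref{thm:main} are obtained from $\tau_{n,n}$ by
\begin{equation}\label{eq:tau}
\tau_{n,k}=\tau_{n,k-1}+\delta_k(\tau_{n,k-1})\qquad(n<k\leq N).
\end{equation}
If the method stops in step 1, we call its output $x_N$ and set $\tau_{n,N}=\infty$ for that iteration and all later ones.

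The generator multiplying $\mu_{n-1}$ in \eqref{eq:cone} is feasible for \eqref{eq:sub}, because $v_n\leq f_{n-1}^+$. Hence
\begin{equation}\label{eq:mono}
\tau_{n-1/2}\geq\tau_{n-1,n-1}\geq2 .
\end{equation}
A finite supremum in \eqref{eq:sub} is attained: every multiplier has a positive coefficient in $\tau$, so the feasible pairs $(\mu,\lambda)$ then form a compact set.

\begin{remark}\label{rem:normal}
For general $L$ and $x_0$, the subproblem in \cite{GSW} has $z=x_0+\sum_i\mu_i(z_{i+1}-x_0)-\frac1L\sum_i\lambda_ig_i$ and the constraint
\[
\tau v_n+\tfrac L2\bigl(\norm{z}^2-\norm{x_0}^2\bigr)\leq\sum_i\mu_i\Bigl(\tau_{i,i}f_i^++\tfrac L2\bigl(\norm{z_{i+1}}^2-\norm{x_0}^2\bigr)\Bigr)+\sum_i\lambda_i\bigl(f_i^+-\ip{g_i,x_i^+}\bigr),
\]
where $x_i^+=x_i-g_i/L$ and $f_i^+=f_i-\norm{g_i}^2/(2L)$. Subtracting $L\ip{x_0,z-x_0}$ from both sides and dividing by $L$ gives \eqref{eq:sub} for the normalized function. Adding a constant to $f$ changes both sides equally, so it does not affect the method either.
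\end{remark}

\subsection{Bounds on the convergence rate}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Add a constant so that $f(x_\star)=0$, and let
\[
P(z)=\ip{z,x_\star}-\tfrac12\norm{z}^2\leq\tfrac12\norm{x_\star}^2.
\]
We show by induction on $k$ that, as long as the method has not stopped,
\begin{equation}\label{eq:potential}
\tau_{k,k}f_k^+\leq P(z_{k+1})\quad(k<N),\qquad\qquad \tau_{N,N}f_N\leq P(z_{N+1}).
\end{equation}

Let $k\geq1$. Every generator of $K_k$ satisfies the linear inequality $c\leq\ip{z,x_\star}$. For the first kind this is the induction hypothesis, and for the second it is $\ell_i(x_\star)\leq0$. Every feasible triple therefore has $\tau v_k\leq P(z)$. If $\tau$ is unbounded, then $f(x_m^+)\leq v_k\leq0$ and the output is a minimizer.

Otherwise, or if $k=0$, write $\tau=\tau_{k-1/2}$, $z=z_{k+1/2}$, and $\delta=\delta_k(\tau)$. Since $\ell_k$ is affine, Lemma~\ref{lem:smooth} gives
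\begin{align*}
\tau_{k,k}\,\ell_k(x_k)=\tau\ell_k(x_m^+)+\delta\ell_k(z)
&\leq\tau v_k+\delta\ip{g_k,z-x_\star}\\
&\leq P(z)+\delta\ip{g_k,z-x_\star}=P(z_{k+1})+\tfrac{\delta^2}2\norm{g_k}^2 .
\end{align*}
(For $k=0$, the terms with a factor $\tau$ are absent and $P(z)=0$.) Substituting $\ell_k(x_k)=f_k+\frac12\norm{g_k}^2$ and \eqref{eq:delta} yields \eqref{eq:potential}.

In all cases, then, $f(x_N)\leq\norm{x_\star}^2/(2\tau_{N,N})$. Finally, \eqref{eq:mono} and the monotonicity of each $\delta_k$ give $\tau_{0,N}\leq\tau_{1,N}\leq\dots\leq\tau_{N,N}$.
\end{proof}

\section{Dynamic Lower Bounds}\label{sec:lower}

Fix $n$ and $\cH$ as in Theorem~\ref{thm:main}. If $\tau_{n,N}=\infty$, then part (b) holds for the function that generated $\cH$. We therefore assume that $\tau_{n,N}$ is finite.

\subsection{Overview}
The hard function will be the envelope of three kinds of pieces: the observed functions $\ell_0,\dots,\ell_{n-1}$, a constant, and one new piece $a_k+\ip{u_k,\cdot}$ for each remaining round. The slopes $u_k$ are orthogonal to one another and to the history. In passing from $x$ to the point $x-g$ of Lemma~\ref{lem:moreau}, the $k$th new piece drops by at most $\norm{u_k}^2$. If the later pieces start that much lower, they cannot contribute to the gradient before $u_k$ has been discovered.

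\subsection{Construction}
We need one property of the subproblem. It is obtained from strong duality in \cite{GSW,Hallak}, but it can be read off directly.

\begin{lemma}\label{lem:opt}
If $n\geq1$ and $(\tau,z,c)$ is optimal for \eqref{eq:sub}, then $z\neq0$ and
\[
\ell_i(z)\leq v_n-\frac{\norm{z}^2}{2\tau}\qquad\text{for all }i<n.
\]
\end{lemma}
\begin{proof}
Recall that $\tau>0$. If $z=0$, then twice the triple would be feasible, contradicting optimality. Likewise, no triple $(\tau,z',c')\in K_n$ has positive slack $c'-\tau v_n-\frac12\norm{z'}^2$, since a slightly larger multiple of it would be feasible.

Consider the segment from $(\tau,z,c)$ to $(\tau,-\tau g_i,\tau\ell_i(0))$, which lies in $K_n$. The slack is nonpositive along this segment and, by feasibility, zero at its start. Its initial derivative therefore satisfies
\[
0\geq\tau\ell_i(0)-c+\ip{z,\tau g_i+z}=\tau\ell_i(z)-\tau v_n+\tfrac12\norm{z}^2.\qedhere
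\]
\end{proof}

Write $z=z_{n+1/2}$ and $t_{n-1}=\tau_{n-1/2}$. For $n\leq k\leq N$, write $t_k=\tau_{n,k}$ and $\delta_k=\delta_k(t_{k-1})=t_k-t_{k-1}$. If $n\geq1$, set $a_n=\norm{z}^2/(2t_{n-1})$ and add a constant to all the $f_i$ so that $v_n=a_n$. If $n=0$, set $a_0=1$. In both cases, by Lemma~\ref{lem:opt},
\begin{equation}\label{eq:start}
a_n>0,\qquad \norm{z}^2=2t_{n-1}a_n,\qquad \ell_i(z)\leq0\ \text{ and }\ a_n\leq f_i^+\quad(i<n).
\end{equation}

Let $V_n=\spann\{g_0,\dots,g_{n-1}\}$. By the update rules, $V_n$ contains $z$ and $x_0,\dots,x_{n-1}$. For $n\leq k\leq N$, define $a_{k+1}$ and choose mutually orthogonal vectors $u_k\in V_n^\perp$ by
\begin{equation}\label{eq:au}
a_{k+1}=\Bigl(1-\frac{\delta_k}{2t_k}\Bigr)a_k,\qquad \norm{u_k}^2=\frac{a_k}{\delta_k}.
\end{equation}
The $a_k$ are positive and decreasing because $0<\delta_k\leq t_k$, and there is room for the $u_k$ because $d\geq N+1$. Since $a_k-a_{k+1}=\frac{\delta_k^2}{2t_k}\norm{u_k}^2$, equation \eqref{eq:delta} gives
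\begin{equation}\label{eq:drop}
a_{k+1}=a_k-\norm{u_k}^2\quad(k<N),\qquad\qquad a_{N+1}=a_N-\tfrac12\norm{u_N}^2 .
\end{equation}

We extend the list $\ell_0,\dots,\ell_{n-1}$ determined by $\cH$ with the pieces
\[
\ell_\star(y)=0,\qquad \ell_k(y)=a_k+\ip{u_k,y}\quad(n\leq k\leq N),
\]
and let $\fh$ be the envelope of $\ell_\star,\ell_0,\dots,\ell_N$. It is convex and $1$-smooth by Lemma~\ref{lem:moreau}. Finally, set
\[
x_\star=z-\sum_{k=n}^N\delta_ku_k,\qquad\qquad V_{k+1}=V_k+\spann\{u_k\}\quad(n\leq k\leq N).
\]

\subsection{Lower bound guarantees}

\begin{proposition}\label{prop:interp}
The function $\fh$ interpolates $\cH$ and attains its minimum value $0$ at $x_\star$. Moreover,
\[
\fh(x)\geq\frac{\norm{x_\star}^2}{2t_N}>0\qquad\text{whenever }\ip{u_N,x}\geq0.
\]
\end{proposition}

\begin{proposition}\label{prop:chain}
Let $n\leq k<N$, and let $x\in V_{k+1}$ satisfy $\ip{u_k,x}\geq0$. Write $\nabla\fh(x)$ as a convex combination of slopes of active pieces, as in Lemma~\ref{lem:moreau}. Then $\ell_{k+1},\dots,\ell_N$ have weight zero. In particular, $\nabla\fh(x)\in V_{k+1}$.
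\end{proposition}

These two statements prove Theorem~\ref{thm:main}(b). Proposition~\ref{prop:chain} applies to every $x\in V_k$. By induction, any sequence satisfying \eqref{eq:span} for $\fh$ therefore has $x_k\in V_k$ for $n\leq k\leq N$. Thus $\ip{u_N,x_N}=0$, and Proposition~\ref{prop:interp} gives the required bound, as $t_N=\tau_{n,N}$.

\begin{proof}[Proof of Proposition~\ref{prop:interp}]
Let $i<n$. At $x_i^+=x_i-g_i\in V_n$, the piece $\ell_i$ has value $f_i^+$. The other observed pieces are at most $f_i^+$ by Lemma~\ref{lem:smooth}. The added pieces have values $0$ or $a_k$, which are at most $a_n\leq f_i^+$. So $\ell_i$ is active, and Lemma~\ref{lem:moreau} gives $\nabla\fh(x_i)=g_i$ and $\fh(x_i)=f_i^++\frac12\norm{g_i}^2=f_i$.

At $x_\star$, we have $\ell_i(x_\star)=\ell_i(z)\leq0$ for $i<n$, and $\ell_k(x_\star)=a_k-\delta_k\norm{u_k}^2=0$ for $k\geq n$. So $\ell_\star$ is active, and Lemma~\ref{lem:moreau} gives $\nabla\fh(x_\star)=0$ and $\fh(x_\star)=0$.

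By \eqref{eq:au}, $\delta_k^2\norm{u_k}^2=\delta_ka_k=2t_ka_{k+1}-2t_{k-1}a_k$. Summing over $k$ and using \eqref{eq:start},
\[
\norm{x_\star}^2=\norm{z}^2+\sum_{k=n}^N\delta_k^2\norm{u_k}^2=2t_Na_{N+1}.
\]
If $\ip{u_N,x}\geq0$, then keeping only the last piece and using \eqref{eq:drop} gives
\[
\fh(x)\geq\min_y\left\{\ell_N(y)+\tfrac12\norm{x-y}^2\right\}=\ell_N(x)-\tfrac12\norm{u_N}^2\geq a_{N+1}=\frac{\norm{x_\star}^2}{2t_N}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:chain}]
Let $g=\nabla\fh(x)$ and let $\alpha_j\in[0,1]$ be the weight of $\ell_j$. By orthogonality, $\ip{u_j,g}=\alpha_j\norm{u_j}^2$ for $j\geq n$, and $\ip{u_j,x}=0$ for $j>k$. If $\alpha_j>0$ for some $j>k$, then by \eqref{eq:drop},
\begin{equation}\label{eq:compare}
\ell_j(x-g)=a_j-\alpha_j\norm{u_j}^2<a_{k+1}=a_k-\norm{u_k}^2\leq\ell_k(x-g).
\end{equation}
So $\ell_j$ is not active at $x-g$, a contradiction.
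\end{proof}

The proof of Theorem~\ref{thm:main} is now complete.

\begin{remark}\label{rem:same}
For $n\geq1$, the hard function of \cite{GSW} is this envelope written as a maximum over the simplex. In the notation of that paper, $u_k$ is the hypothetical gradient $g_k$ and $a_k=\delta_k\eta_k\Delta$. The case $n=0$, which does not use Lemma~\ref{lem:opt}, is Drori's lower bound \cite{Drori} for gradient span methods.
\end{remark}

\section{Arbitrary Histories and Methods}\label{sec:general}

The propositions allow $\ip{u_k,x}$ to be positive, which is enough to run a resisting oracle. This gives the lower bound in \cite[Theorem 3.1]{Hallak}. As there, we orient one new direction after each query.

\begin{theorem}[\cite{Hallak}]
Let $1\leq n\leq N$, and let $\cH$ consist of the data of a $1$-smooth convex function at arbitrary points $x_0=0,x_1,\dots,x_{n-1}$. Suppose that $V_n=\spann\{x_i,g_i:i<n\}$ has codimension at least $N-n+1$. Suppose also that \eqref{eq:sub}, with the $\mu$-terms omitted from \eqref{eq:cone}, has a finite value $t_{n-1}$, and set $t_k=t_{k-1}+\delta_k(t_{k-1})$ for $n\leq k\leq N$.

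Then, for every deterministic method that chooses each of $x_n,\dots,x_N\in\R^d$ from the preceding answers, there is a $1$-smooth convex $f$ interpolating $\cH$, with a minimizer $x_\star\neq0$, on which
\[
f(x_N)-f(x_\star)\geq\frac{\norm{x_\star}^2}{2t_N}.
\]
\end{theorem}

\begin{proof}
The triple $2(1,-g_0,\ell_0(0))$ is feasible because $\ell_0(0)=f_0^++\norm{g_0}^2$. So $t_{n-1}\geq2$, and this value is attained by compactness. The proof of Lemma~\ref{lem:opt} applies unchanged and gives \eqref{eq:start} with $z\in V_n$. Both propositions then hold for every choice of orthogonal $u_n,\dots,u_N\in V_n^\perp$ with the lengths in \eqref{eq:au}.

When the method proposes $x_k$, point $u_k$ along the component of $x_k$ orthogonal to $V_k$. If that component is zero, use any direction in $V_k^\perp$. Then $x_k\in V_{k+1}$ and $\ip{u_k,x_k}\geq0$. For $k<N$, answer with the value and gradient of the envelope $F_k$ of $\ell_\star,\ell_0,\dots,\ell_k$.

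Let $\fh$ be the final envelope, fix $n\leq k<N$, and let $g=\nabla\fh(x_k)$. By Proposition~\ref{prop:chain}, $g$ is a convex combination of slopes of pieces of $F_k$ that attain the maximum of all pieces at $x_k-g$. Lemma~\ref{lem:moreau} then shows that $F_k$ and $\fh$ have the same value and gradient at $x_k$. The method therefore produces the same points when run on $\fh$, and Proposition~\ref{prop:interp} applies to $x_N$.
\end{proof}

\section{Conclusion and discussion}

The lower bound for SPGM rests on three short computations: the derivative in Lemma~\ref{lem:opt}, the telescoping sum for $\norm{x_\star}^2$, and the comparison \eqref{eq:compare}.

The proof also shows how the OGM recurrence arises on the oracle's side. Suppose the current gap is $a$ and the squared distance is $2\tau a$. A new slope of squared length $a/\delta$ lowers the gap by $a/\delta$ and adds $\delta a$ to the squared distance. This replaces $\tau$ by $\delta(2\tau+\delta)/(2\delta-2)$, which is smallest over $\delta>1$ when $\delta^2=2(\tau+\delta)$. In the last round the gap falls by only $a/(2\delta)$, and the best choice becomes $\delta^2=\tau+\delta$. These are the two cases of \eqref{eq:delta}. We leave open whether the exact lower bounds for strongly convex minimization \cite{DTa} admit an equally direct treatment.

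\begin{thebibliography}{99}

\bibitem{DTe} Y.~Drori and M.~Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. \emph{Math. Program.}, 145:451--482, 2014.

\bibitem{KF} D.~Kim and J.~A. Fessler. Optimized first-order methods for smooth convex minimization. \emph{Math. Program.}, 159:81--107, 2016.

\bibitem{Drori} Y.~Drori. The exact information-based complexity of smooth convex minimization. \emph{J. Complexity}, 39:1--16, 2017.

\bibitem{GSW} B.~Grimmer, K.~Shu, and A.~L. Wang. Beyond minimax optimality: a subgame perfect gradient method. arXiv:2412.06731, 2024.

\bibitem{DTa} Y.~Drori and A.~Taylor. On the oracle complexity of smooth strongly convex minimization. \emph{J. Complexity}, 68:101590, 2022.

\bibitem{Hallak} N.~Hallak. Optimal acceleration from arbitrary first-order histories. arXiv:2612.28443, 2026.

\bibitem{THG} A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math. Program.}, 161:307--345, 2017.

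\bibitem{GJP} B.~Grimmer, S.~Jo, and C.~Park. On minimax optimality and uniqueness of fixed-step first-order methods for smooth convex optimization. arXiv:2609.07671, 2026.

\bibitem{TB} A.~Taylor and F.~Bach. Stochastic first-order methods: non-asymptotic and computer-aided analyses via potential functions. In \emph{Conference on Learning Theory}, 2019.

\bibitem{FN} M.~I. Florea and Yu.~Nesterov. An optimal lower bound for smooth convex functions. \emph{Found. Comput. Math.}, 2025.

\bibitem{GWdual} B.~Grimmer and A.~L. Wang. Implicit primal-dual guarantees in unconstrained first-order minimization. arXiv:2607.20875, 2026.

\bibitem{LG} A.~Luner and B.~Grimmer. A practical adaptive subgame perfect gradient method. arXiv:2510.21617, 2025.

\bibitem{GWnonsmooth} B.~Grimmer and A.~L. Wang. Subgame perfect methods in nonsmooth convex optimization. arXiv:2511.13639, 2025.

\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

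\bibitem{GN} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity}, 31:1--14, 2015.

\bibitem{Doikov} N.~Doikov. Lower complexity bounds for minimizing regularized functions. arXiv:2202.04545, 2022.

\bibitem{Wu} W.~Wu, H.~Zhang, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Near-optimal deterministic exact-value complexity for smooth convex optimization. arXiv:2609.18230, 2026.

\bibitem{Nesterov} Yu.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{Beck} A.~Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.

\end{thebibliography}

\end{document}
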